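# Replica Symmetry and Shattering in Bayes-Optimal Epidemic Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior distribution of a Susceptible-Infectious epidemic, given tests performed at a fixed time, when the parameters of the model are known. Braunstein, Budzynski and Mariani conjectured that this posterior breaks replica symmetry despite the Nishimori conditions, and later numerical work reported a de Almeida-Thouless instability. We prove that there is no static replica symmetry breaking. Our results concern the posterior itself, with no added side information. For deterministic spreading, which is the setting of the conjecture, they hold on every graph of bounded degree. There, the integral of the spin-glass susceptibility over the seed probability is bounded uniformly in the system size, and the integral of the variance of the overlap vanishes. For stochastic spreading on random graphs, we prove replica symmetry at every value of the parameters. The model nevertheless has a glassy phase. On random regular graphs of any degree $d\ge3$, for large observation times and an explicit interval of seed probabilities, the posterior shatters into exponentially many clusters and local Monte Carlo samplers need exponential time.

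## I. Introduction

Finding the patients zero of an epidemic, or its undetected cases, amounts to computing marginals of a posterior distribution over epidemic trajectories. Belief Propagation (BP) approximates these marginals [1], and the Replica Symmetric (RS) cavity method predicts their accuracy on large random graphs [2]. Both rest on the hypothesis that distant individuals are nearly independent under the posterior. This is usually expected when inference uses the true parameters, that is, under the Nishimori conditions [3].

The Susceptible-Infectious (SI) model has been proposed as a counterexample. Ghio et al. [4] found that BP fails to converge at small seed probability, and attributed this to finite-size effects. Braunstein, Budzynski and Mariani [2] saw population dynamics and Monte Carlo fail as well. They conjectured Replica Symmetry Breaking (RSB), and suggested that the overlap with the planted trajectory need not be self-averaging. With Ricci-Tersenghi, they then reported a de Almeida-Thouless instability on an interval of seed probabilities [5]. A recent paper [6] cites this as an instance of RSB under the Nishimori conditions, whose static or dynamic nature is undetermined.

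The general theorems on Bayes-optimal inference do not decide the matter. Montanari [7], Coja-Oghlan et al. [8], and Barbier and Panchenko [9] prove replica symmetry after adding side information and averaging over its strength. Such a perturbation can select one state among several, as it does in the ordered phase of the planted spin glass. Chen and Issa [10] obtain overlap concentration at points of differentiability of the free energy, but for Gaussian tensor models.

In this work we disprove the conjecture in its static form. We also show that dynamic RSB, in the sense of shattering, does occur at large observation times.

The static results come from a property specific to epidemics: *an infection erases information*. If transmission is certain, an observer can simulate the effect of an extra seed by overwriting the tests around it. Conditioning on a seed is therefore the same as degrading the data. This gives a Margulis-Russo type formula [11] for the estimation error, whose derivative then controls the spin-glass susceptibility. If transmission is random, local super-spreading events still erase data. A rewiring of the graph then shows that revealing an infection time can matter only if erasing tests matters.

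Comparing two responses through local modifications is an idea from percolation [12]. Our shattering proof uses the planted viewpoint of [13]. Overlap gaps for group testing with independent random pools were studied in [14, 15].

Section II defines the model and Section III states the results. The proofs are in Appendices A-C.

## II. Bayes-Optimal Inference in the SI Model

### A. Epidemic inference

*Dynamics.* Let $G=(V,E)$ have $N$ vertices, and let $B(A,r)$ be the set of vertices within distance $r$ of $A$. We write $x_v^t=1$ if $v$ is infected at time $t\le T$, and $x_v^t=0$ otherwise. The seeds $x_v^0$ are independent Bernoulli($\gamma$) variables. Each directed edge carries independent Bernoulli($\lambda$) transmission bits $\omega^s_{uv}$, $0\le s<T$, and
$$x_v^{s+1}=\max\Big(x_v^s,\ \max_{u\in\partial v}x_u^s\,\omega_{uv}^s\Big).$$
The infection time is $t_v\in\{0,\dots,T,\infty\}$, where $\infty$ means that $v$ is still susceptible at time $T$. The state $x_w^t$ depends only on its *light cone*: the seeds in $B(w,t)$ and the bits $\omega_{uv}^s$ with $s+1+\mathrm{dist}(v,w)\le t$.

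*Observations.* Each vertex independently yields an outcome $O_v\sim\rho(\cdot\,|\,x_v^T)$, where $\rho$ is any kernel with a finite output alphabet. This covers the dilution, false rate and symptomatic bias of [2]. The posterior is the law of the trajectory given $G$ and $\mathcal O=(O_v)_{v\in V}$. We write $\mathcal O_{-U}$ for the outcomes outside $U$, and $\mathrm{mmse}(F|\xi)=\mathbb E(F-\mathbb E[F|\xi])^2$.

*Graph ensembles.* We consider Erdős-Rényi graphs of fixed average degree. We also consider uniformly random graphs with prescribed bounded degrees, where the fraction of degrees at least 2 is bounded away from zero. The latter include the random regular and truncated fat-tailed ensembles of [2].

We use two standard facts on the bounded-degree configuration model [16]. It is simple with probability bounded away from zero. A function that changes by $O(1)$ when two edges are switched deviates from its mean by more than $s$ with probability at most $2e^{-cs^2/N}$.

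### B. Overlap and Replica Symmetry

The spin-glass susceptibility is
$$\chi_N=\frac1N\sum_{i,j\in V}\sum_{s,t=0}^T\mathbb E\,\mathrm{Cov}(x_i^s,x_j^t\,|\,\mathcal O)^2 .$$
The overlap of two independent posterior samples is $q_t=N^{-1}\sum_i x_i^t\tilde x_i^t$. By Bayes' rule, it has the same law as the overlap between one sample and the planted trajectory. Expanding the variance gives
$$\mathbb E\,\mathrm{Var}(q_t|\mathcal O)\le\frac2{N^2}\sum_{i,j}\mathbb E\,|\mathrm{Cov}(x_i^t,x_j^t|\mathcal O)|\le2\sqrt{\chi_N/N}.\tag{1}$$

We distinguish three properties.

1. *Replica symmetry* means $\chi_N=o(N)$. By (1), it excludes static RSB.
2. *Self-averaging* means that the total variance of $q_t$, disorder included, vanishes.
3. *De Almeida-Thouless stability* means that the susceptibility is finite.

## III. Results

### A. Deterministic spreading

The conjecture of [2] and the numerical study [5] concern $\lambda=1$. In this case no randomness of the graph is needed.

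**Theorem 1.** *Let $\lambda=1$, and let $T$ and $\rho$ be arbitrary.*

*(a) On every graph and for every vertex $i$, the sum $S_i(\gamma)=\sum_{j\ne i}\mathbb E\,\mathrm{Cov}(x_i^0,x_j^0|\mathcal O)^2$ satisfies*
$$\sup_{0<\gamma<1} S_i(\gamma)\le\frac{\sqrt N}{4},\qquad\int_0^1S_i(\gamma)\,d\gamma\le\frac12 .$$

*(b) On every graph of maximum degree $\Delta$, for every $t\le T$ and with $C=C(\Delta,T,\rho)$,*
$$\sup_{0<\gamma<1}\chi_N\le C\sqrt N,\qquad\int_0^1\chi_N\,d\gamma\le C,\qquad\int_0^1\mathrm{Var}(q_t)\,d\gamma\le CN^{-1/3}.$$
*For random regular graphs, the last bound holds with the randomness of the graph included in the variance.*

*(c) On the infinite regular tree, $\sum_{j,s,t}\mathbb E\,\mathrm{Cov}(x_i^s,x_j^t|\mathcal O)^2<\infty$ for almost every $\gamma$.*

Replica symmetry therefore holds at every $\gamma$. There is also no interval of $\gamma$ on which $\chi_N\to\infty$, or on which the overlap keeps a positive variance.

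*Comparison with the cavity method.* Iterating the RS cavity equations $L$ times from the prior messages gives the tree posterior conditioned on the tests up to depth $L$. These posteriors form a martingale, whose limit is the posterior in (c). This RS solution thus has finite susceptibility for almost every $\gamma$. In particular this holds for $d=3$, $T=8$ and almost every $\gamma\in[0.00542,0.0152]$, the interval reported as unstable in [5]. The growth of message perturbations measured there cannot be a divergence of this susceptibility.

### B. Stochastic spreading

For $\lambda<1$, the effect of an extra seed depends on hidden transmissions, and the observer can no longer simulate it. The randomness of the graph compensates for this.

**Theorem 2.** *For every $\gamma\in(0,1)$, $\lambda\in(0,1]$, $T\ge1$ and $\rho$, and each ensemble of Section II, $\chi_N=o(N)$. For bounded degrees, $\chi_N=O(N^{3/4})$.*

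No parameter is averaged over, so the conclusion also holds at any phase transition.

### C. A shattered phase

We return to the setting of the conjecture: $\lambda=1$, all individuals tested without error, and a random $d$-regular graph. Let
$$D=1+d\,\frac{(d-1)^T-1}{d-2}$$
be the number of individuals that one seed infects on the tree.

**Theorem 3.** *Fix $d\ge3$ and $0<a<a'<1$. Let $T$ be large enough, and suppose that*
$$a\log D\le D(1-\gamma)^D\le a'\log D .$$
*There are $c,\delta>0$ such that, with probability tending to one as $N\to\infty$, there is a family of clusters of seed configurations with the following properties.*

1. *Together they have posterior mass at least $1-e^{-cN}$.*
2. *Each has posterior mass at most $e^{-cN}$.*
3. *Each has Hamming diameter at most $\delta N$, and distinct clusters are at distance more than $4\delta N$.*

*Consequently, any Markov chain that preserves the posterior and changes at most $4\delta N$ seeds per step has mixing time at least $e^{cN/2}$.*

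The last claim follows from a union bound: a stationary chain stays in its initial cluster for $e^{cN/2}$ steps with probability $1-o(1)$. The seed sets compatible with the data are the subsets of a fixed set that cover all infected individuals, so single-flip dynamics is irreducible. The slowdown comes from free-energy barriers.

Theorems 1 and 3 are compatible, because two independent samples fall in different clusters with high probability.

## IV. Conclusion

The correlated disorder of the SI model does not produce static RSB under the Nishimori conditions. The fragmentation of the space of patients zero, proposed in [2] as a mechanism for RSB, does occur at large observation times. It produces exponentially many clusters and leaves the overlap distribution trivial.

Some questions remain open. We prove self-averaging only for $\lambda=1$, and in integrated form. Theorem 3 does not say whether $T=8$ is large enough. We also do not identify the cause of the numerical instabilities in [2, 4, 5].

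## Appendix A: Proof of Theorem 1

### 1. A sum rule for pooled tests

Write $x_j=x_j^0$. We work with any finite family of pooled tests. Test $a$ has a pool $V_a\subseteq V$ and an outcome, possibly real-valued, drawn from a kernel $\rho_a(\cdot\,|\max_{j\in V_a}x_j)$ that does not depend on $\gamma$. Outcomes are independent given the seeds. The epidemic with $\lambda=1$ has pools $B(v,T)$.

For $A\subseteq V$, put $x_A=\prod_{j\in A}x_j$. Obtain $\mathcal O^A$ from $\mathcal O$ by redrawing from $\rho_a(\cdot|1)$ every test whose pool meets $A$. Then:

- (i) $\mathcal O^A$ is a function of $\mathcal O$ and of fresh randomness.
- (ii) $((x_j)_{j\notin A},\mathcal O^A)$ has the law of $((x_j)_{j\notin A},\mathcal O)$ conditioned on $x_A=1$. In particular, $\mathbb E g(\mathcal O^A)\le\gamma^{-|A|}\mathbb Eg(\mathcal O)$ for $g\ge0$.

Fix a $\{0,1\}$-valued function $F$ of the seeds in a set $K$. Define
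$$m(\mathcal O)=\mathbb E[F|\mathcal O],\qquad I_j=\mathbb E\big(m(\mathcal O)-m(\mathcal O^{\{j\}})\big)^2,\qquad J=\gamma\sum_{j\notin K}I_j .$$

**Lemma 1.** *$J\le\sqrt N/4$, and $\int_0^1J\,d\gamma\le(|K|+1)/4$.*

*Proof.* Let $e=(F-m(\mathcal O))^2$ and $M(\gamma)=\mathbb Ee$. For $j\notin K$, we use (ii) and then the orthogonality given by (i):
$$\mathbb E[e\,|\,x_j=1]=\mathbb E\big(F-m(\mathcal O^{\{j\}})\big)^2=M+I_j .$$
Hence
$$\mathrm{Cov}(e,x_j)=\gamma I_j .\tag{A1}$$
Thus $J=\mathrm{Cov}(e,\sum_{j\notin K}x_j)\le\sqrt N/4$ by Cauchy-Schwarz.

For a fixed $[0,1]$-valued estimator $g$, the risk $R_g(\gamma)=\mathbb E(F-g(\mathcal O))^2$ is a polynomial. It satisfies $|R_g'|\le N$ and $\gamma(1-\gamma)R_g'=\mathrm{Cov}((F-g)^2,\sum_jx_j)$. So $M=\min_gR_g$ is Lipschitz, and $M'=R_m'$ wherever $M$ is differentiable. By (A1),
$$J\le\gamma(1-\gamma)M'+|K|/4\quad\text{for almost every }\gamma.$$
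Integrating by parts and using $0\le M\le1/4$ gives the second claim. ∎

**Lemma 2.** *If $A\neq\emptyset$ and $A\cap K=\emptyset$, then $\mathbb E\,\mathrm{Cov}(F,x_A|\mathcal O)^2\le|A|\,\gamma\sum_{j\in A}I_j$.*

*Proof.* Let $\mathbb Eg(\mathcal O)^2\le1$. By (ii), (i) and Cauchy-Schwarz,
$$\begin{aligned}\mathbb E[\mathrm{Cov}(F,x_A|\mathcal O)\,g(\mathcal O)]&=\gamma^{|A|}\,\mathbb E[(F-m(\mathcal O^A))\,g(\mathcal O^A)]\\&=\gamma^{|A|}\,\mathbb E[(m(\mathcal O)-m(\mathcal O^A))\,g(\mathcal O^A)]\\&\le\gamma^{|A|/2}\,\|m(\mathcal O)-m(\mathcal O^A)\|_2 .\end{aligned}$$
Generate $\mathcal O^A$ by treating the elements $j_1,j_2,\dots$ of $A$ one at a time. By (ii), step $l$ changes $m$ by at most $\gamma^{-(l-1)}I_{j_l}$ in mean square. The squared norm above is therefore at most $|A|\gamma^{1-|A|}\sum_{j\in A}I_j$. Take the supremum over $g$. ∎

Part (a) follows with $F=x_i$ and $A=\{j\}$.

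For bounded degrees, take $F=x_i^s$ and $K=B(i,T)$. Inclusion-exclusion writes $x_j^t$ as a signed sum of the monomials $x_A$ with $\emptyset\ne A\subseteq B(j,t)$. Only boundedly many of these balls meet $K$, and each vertex lies in boundedly many of them. Lemma 2 gives
$$\sum_{j,t}\mathbb E\,\mathrm{Cov}(x_i^s,x_j^t|\mathcal O)^2\le C(\Delta,T)\,(1+J),\tag{A2}$$
*whatever the family of tests*. With Lemma 1, this proves the two bounds on $\chi_N$ in (b).

On the tree, keep only the tests and the vertices $j$ within distance $L$ of $i$. This is a finite system, and the integral of (A2) over $\gamma$ is bounded uniformly in $L$. Martingale convergence and Fatou's lemma give (c).

### 2. Self-averaging

We introduce Gaussian side information as a tool, and then remove it using (A2). Let $y=(x_i^t)_{i\in V}$ and $Z_h=hy+W_h$ for $0\le h\le1$, where $W$ is a standard Brownian motion in $\mathbb R^N$. Let $m_h$ and $\Sigma_h$ be the mean and covariance of $y$ given $(\mathcal O,Z_h)$, and put
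$$\Phi_h=\log\sum_xP(x)\,P(\mathcal O|x)\,e^{Z_h\cdot y(x)-h|y(x)|^2/2}.$$
The innovation $\widetilde W_h=Z_h-\int_0^hm_u\,du$ is a Brownian motion (see [17]). Itô's formula gives
$$dm_h=\Sigma_h\,d\widetilde W_h,\qquad d\Phi_h=m_h\cdot d\widetilde W_h+\tfrac12|m_h|^2dh.\tag{A3}$$

Each coordinate of $Z_h$ is a pooled test. So (A2) and Lemma 1 give $\int_0^1\mathbb E\,\mathrm{tr}\,\Sigma_h^2\,d\gamma\le CN$ for every $h$. With $Q_h=|m_h|^2/N$, it follows that
$$\int_0^1\mathbb E(Q_h-Q_0)^2d\gamma\le\frac4N\int_0^1\mathbb E|m_h-m_0|^2d\gamma\le Ch.\tag{A4}$$

Next we show that $\mathrm{Var}\,\Phi_h\le CN$, uniformly in $\gamma$ and $h$. The variable $\Phi_h$ is the log-density of $(\mathcal O,Z_h)$ with respect to counting measure times $\mathcal N(0,hI)$. Let $\Phi_h^U$ be the log-density of the data outside a set $U$. The conditional density $r=e^{\Phi_h-\Phi_h^U}$ satisfies
$$r\le\exp\sum_{u\in U}|Z_{h,u}|,\qquad\mathbb E[1/r]\le n_\rho^{|U|},$$
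where $n_\rho$ is the size of the output alphabet. Hence
$$\mathbb E(\Phi_h-\Phi_h^U)^2\le C(|U|).\tag{A5}$$
For $U=B(v,T)$, the variable $\Phi_h^U$ does not depend on the seed or the noise at $v$. The Efron-Stein inequality now gives the variance bound.

If the graph is random regular, let $U$ be the $T$-neighbourhood of two switched edges. The switch does not affect $\Phi_h^U$, so by (A5) it changes $\mathbb E[\Phi_h|G]$ by $O(1)$. The graph therefore adds only $O(N)$ to the variance.

Integrate the second equation of (A3) over $[0,\varepsilon]$. The martingale term has variance at most $N$, so
$$\mathrm{Var}\Big(\frac1\varepsilon\int_0^\varepsilon Q_h\,dh\Big)\le\frac{C}{N\varepsilon^2}.$$
With (A4), this gives $\int_0^1\mathrm{Var}(Q_0)\,d\gamma\le C(\varepsilon+N^{-1}\varepsilon^{-2})$. Choose $\varepsilon=N^{-1/3}$. Since $Q_0=\mathbb E[q_t|\mathcal O]$, adding (1) completes the proof of (b). ∎

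## Appendix B: Proof of Theorem 2

If $\rho(\cdot|0)=\rho(\cdot|1)$, the posterior is the prior, and covariances vanish beyond distance $2T$. We assume that the two laws differ. Fix $F=x_i^s$ and a degree cutoff $\Delta\ge2$. Constants may depend on $\Delta,T,\gamma,\lambda,\rho$ and the ensemble.

### 1. Erasing tests at a random location costs little

**Lemma 3.** *Fix a graph. Let $\xi$ be either a constant or the infection time $t_j$ of a fixed vertex. Let $U$ be a random set, independent of the epidemic and the tests. Suppose that $B(U,T)$ has at most $L$ vertices, avoids $i$ (and $j$, if $\xi=t_j$), and contains any given vertex with probability at most $L/N$. Then*
$$\mathbb E_U\,\mathrm{mmse}(F|\mathcal O_{-U},\xi)-\mathrm{mmse}(F|\mathcal O,\xi)\le C(L)/\sqrt N .$$

*Proof.* Let $\mathcal E_U$ be the event that all of $U$ are seeds and that $\omega_{uv}^r=1$ whenever $\mathrm{dist}(u,U)\le r<T$. It involves only variables inside $B(U,T)$, so $\mathbb P(\mathcal E_U)\ge c(L)>0$. None of these forced variables lies in the light cone of a vertex outside $B(U,T)$.

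On $\mathcal E_U$, all of $B(U,T)$ is infected at time $T$. Conditionally on $\mathcal E_U$, the tests in $B(U,T)$ are therefore pure noise, while $(F,\xi,\mathcal O_{-B(U,T)})$ keeps its law. For $e=(F-\mathbb E[F|\mathcal O,\xi])^2$, we get
$$\mathbb E[e\,|\,\mathcal E_U]\ge\mathrm{mmse}(F|\mathcal O_{-B(U,T)},\xi)\ge\mathrm{mmse}(F|\mathcal O_{-U},\xi).$$
The quantity to be bounded is thus at most $\mathrm{Cov}(e,\Psi)$, where $\Psi=\mathbb E_U[\mathbb I[\mathcal E_U]/\mathbb P(\mathcal E_U)]$.

Let $U'$ be an independent copy of $U$. The events $\mathcal E_U$ and $\mathcal E_{U'}$ are independent unless $B(U,T)$ meets $B(U',T)$, which has probability at most $L^2/N$. So $\mathrm{Var}\,\Psi\le C/N$, and Cauchy-Schwarz concludes. ∎

### 2. Rewiring turns tests into measurements of infection times

Call a vertex *regular* if its ball of radius $6T$ induces a tree, avoids $i$, and contains only vertices of degree at most $\Delta$. Call a directed edge $(u,v)$ *usable* if $u$ is regular and some path of length $2T$ starts at $u$ and avoids $v$.

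Take a vertex $j$ with neighbours $i_1,\dots,i_k$, and directed edges $(u_h,v_h)$ for $h=1,\dots,k$. Put $P=\{j,u_1,\dots,u_k\}$. The choice is *admissible* if $j$ is regular, the edges are usable, and the $k+1$ balls of radius $6T$ are disjoint. In that case, let $G'$ be the graph obtained by the switches
$$\{j,i_h\},\{u_h,v_h\}\ \longrightarrow\ \{u_h,i_h\},\{j,v_h\},\qquad h=1,\dots,k .$$
Degrees and distances to $P$ are the same in $G$ and $G'$. With $U=B(P,4T)$, define
$$\mathcal D(G,P)=\mathrm{mmse}_G(F|\mathcal O_{-U})-\mathrm{mmse}_G(F|\mathcal O)\ge0 .$$

**Lemma 4.** *For an admissible choice, let $\zeta=\big(t_j,(x_v^T)_{v\in B(j,4T)}\big)$, computed in $G$. Then*
$$\mathrm{mmse}_G(F|\mathcal O_{-U})-\mathrm{mmse}_G(F|\mathcal O_{-U},\zeta)\le C\sqrt{\mathcal D(G',P)} .$$

*Proof.* Use the same seeds, bits and test noise in both graphs, giving the edge $\{u_h,i_h\}$ the bits of $\{j,i_h\}$. Then $F$, $\mathcal O_{-U}$ and $R=F-\mathbb E[F|\mathcal O_{-U}]$ are the same in both.

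*Branches.* Branch $h$ is the part of $B_G(j,6T)$ behind $i_h$, with the bits of the edge that attaches it. Its *port* is the other end of that edge: $j$ in $G$, and $u_h$ in $G'$.

Let $a_h\in\{1,\dots,T,\infty\}$ be the time at which the branch, evolving alone, would infect the port. Let $Y_h(\beta)$ list the final states of its vertices in $U$ when the port is infected from time $\beta$ on. If $a_h<\infty$, then $i_h$ is already infected at time $a_h-1$. Hence
$$Y_h(\beta)=Y_h(\infty)\quad\text{whenever }\beta\ge a_h.\tag{B1}$$

*Probes.* Probe $h$ is the part of $B_G(u_h,3T)$ that remains connected to $u_h$ when $\{u_h,v_h\}$ is removed. It contains a path $u_h=w_0,w_1,\dots,w_{2T}$. The seeds and bits of the probes are independent of $F$, of $\mathcal O_{-U}$ and of the branches, taken jointly.

Let $b_h$ be the infection time of $u_h$ in the probe alone. Let $S_\ell(\alpha)$ indicate that $w_\ell$ is susceptible at time $T$ when $u_h$ is infected at time $\min(\alpha,b_h)$. In $G'$, the port is infected at time $\min(a_h,b_h)$. The final states in $G'$ are therefore given by $S_\ell(a_h)$ and, by (B1), $Y_h(b_h)$.

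*Step 1: what one probe measures.* Drop the index $h$. Fix a $\{0,1\}$-valued function $f$, and abbreviate $f(Y(\beta))$ as $f(\beta)$, with $f(T+1)=f(\infty)$. Let $\mathbb E_{\rm p}$ average over the variables of the probe only. Call an expression *accessible* if it equals
$$\mathbb E_{\rm p}\Big[\Big(c+\sum_\ell c_\ell S_\ell(a)\Big)f(b)\Big]$$
for deterministic coefficients that depend only on the shape of the probe and its path. There are finitely many shapes, so the coefficients below are bounded. We claim that
$$f(\beta)\quad(\beta=0,\dots,T,\infty)\qquad\text{and}\qquad\mathbb I[a=\alpha]f(\infty)\quad(\alpha=1,\dots,T)\tag{B2}$$
are accessible.

If $a\ge b$, then $S_\ell(a)=S_\ell(\infty)$. If $a\le b$, then $f(b)=f(\infty)$. Hence
$$\mathbb E_{\rm p}[S_\ell(a)f(b)]=\mathbb E_{\rm p}[S_\ell(\infty)f(b)]+\kappa_\ell(a)f(\infty),\tag{B3}$$
where $\kappa_\ell(\alpha)=\mathbb E_{\rm p}[S_\ell(\alpha)-S_\ell(\infty)]$. We have $\kappa_\ell(\alpha)=0$ if $\alpha+\ell>T$. We have $\kappa_\ell(\alpha)<0$ if $\alpha+\ell=T$, because with positive probability the probe has no seed and all its bits equal 1.

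First take $\ell=T+\beta$ with $0\le\beta\le T$. The last term of (B3) vanishes, since $a\ge1$. Insert
$$f(b)=f(\infty)+\sum_{\beta'=0}^T\mathbb I[b\le\beta']\,\big(f(\beta')-f(\beta'+1)\big)\tag{B4}$$
and subtract a multiple of $\mathbb E_{\rm p}f(b)$. This shows that
$$\sum_{\beta'=0}^T\Gamma_{\beta\beta'}\big(f(\beta')-f(\beta'+1)\big),\qquad\Gamma_{\beta\beta'}=\mathrm{Cov}\big(S_{T+\beta}(\infty),\mathbb I[b\le\beta']\big),$$
is accessible.

For $\beta'<\beta$ the two light cones are disjoint, so $\Gamma_{\beta\beta'}=0$. For $\beta'=\beta$ they share exactly one variable, the seed of $w_\beta$. Switching it on strictly lowers the mean of $S_{T+\beta}(\infty)$ and strictly raises the probability of $b\le\beta$. So $\Gamma_{\beta\beta}<0$, and $\Gamma$ is invertible. All the differences $f(\beta')-f(\beta'+1)$ are thus accessible. Averaging (B4) shows that $f(\infty)$ is accessible, and hence so is every $f(\beta)$.

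Now (B3) shows that each $\kappa_\ell(a)f(\infty)$ is accessible. The matrix $(\kappa_{T-\alpha}(\alpha'))_{1\le\alpha,\alpha'\le T}$ is triangular with nonzero diagonal. This proves the claim.

*Step 2: all probes together.* For each $h$, let $X_h$ be one of the expressions (B2) for branch $h$. By independence of the probes,
$$\mathbb E\Big[R\prod_hX_h\,\Big|\,\mathcal O_{-U}\Big]=\mathbb E[R\,g\,|\,\mathcal O_{-U}],$$
where $g$ is a bounded function of the final states of $U$ in $G'$.

Let $\mathcal O'$ denote the tests in $G'$. Since $\rho(\cdot|0)\ne\rho(\cdot|1)$, there is a function $\psi$ with $\mathbb E[\psi(O'_v)|x_v^T]=x_v^T$. Replace each $x_v^T$ by $\psi(O_v')$ in the multilinear expansion of $g$. This leaves the conditional expectation unchanged and makes $g$ a bounded function of $\mathcal O'$. We may then replace $R$ by $\mathbb E[R|\mathcal O']$, whose mean square is $\mathcal D(G',P)$. Hence
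$$\mathbb E\,\Big|\mathbb E\Big[R\prod_hX_h\,\Big|\,\mathcal O_{-U}\Big]\Big|\le C\sqrt{\mathcal D(G',P)}.\tag{B5}$$

*Step 3: back to $G$.* In $G$, we have $t_j=0$ if $j$ is a seed, and $t_j=\min_ha_h$ otherwise. Branch $h$ ends in state $Y_h(t_j)$. For each possible value $z$ of $\zeta$, the indicator $\mathbb I[\zeta=z]$ therefore has one of the forms
$$x_j^0\prod_hf_h(0),\qquad(1-x_j^0)\prod_h\mathbb I[a_h>T]f_h(\infty),$$
$$(1-x_j^0)\Big(\prod_h\mathbb I[a_h>t-1]f_h(t)-\prod_h\mathbb I[a_h>t]f_h(t)\Big).$$
For $t'\le t$, (B1) gives
$$\mathbb I[a_h>t']f_h(t)=f_h(t)-\sum_{\alpha\le t'}\mathbb I[a_h=\alpha]f_h(\infty).$$
The seed $x_j^0$ is independent of all the other variables involved, so (B5) applies term by term. Since $|R|\le1$, the difference of errors in the lemma is
$$\mathbb E\big(\mathbb E[R|\mathcal O_{-U},\zeta]\big)^2\le\sum_z\mathbb E\,\big|\mathbb E[R\,\mathbb I[\zeta=z]\,|\,\mathcal O_{-U}]\big|\le C\sqrt{\mathcal D(G',P)}.\qquad∎$$

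### 3. Ensemble average

Put $\pi_j=\mathrm{mmse}_G(F|\mathcal O)-\mathrm{mmse}_G(F|\mathcal O,t_j)$. By Cauchy-Schwarz, $\mathbb E[\mathrm{Cov}(F,x_j^t|\mathcal O)^2\,|\,G]\le\pi_j$.

For an admissible choice, let $U_*=B(\{u_1,\dots,u_k\},4T)$. The tests in $B(j,4T)$ can be simulated from $\zeta$. Lemma 4 therefore gives
$$\pi_j\le C\sqrt{\mathcal D(G',P)}+\big[\mathrm{mmse}_G(F|\mathcal O_{-U_*},t_j)-\mathrm{mmse}_G(F|\mathcal O,t_j)\big].\tag{B6}$$

Condition on a degree sequence with at least $cN$ edges. In every ensemble, $G$ is then uniform. Choose $j$ uniformly, order its neighbours uniformly, and choose the $k$ directed edges independently and uniformly. The map
$$(G,j,(i_h),(u_h,v_h))\mapsto(G',j,(v_h),(u_h,i_h))$$
is injective on admissible choices and preserves their probabilities. Its image lies in the event $\mathcal A$ that $B(P,6T)$ avoids $i$ and has degrees at most $\Delta$. Hence
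$$\mathbb E\big[\mathbb I[\text{admissible}]\,\mathcal D(G',P)\big]\le\mathbb E\big[\mathbb I[\mathcal A]\,\mathcal D(G,P)\big]\le C/\sqrt N .$$
The last step is Lemma 3 at fixed $G$, with $U=\emptyset$ off $\mathcal A$. Its hypothesis holds because only boundedly many vertices are joined to a given one by a path of length at most $5T$ with degrees at most $\Delta$.

Lemma 3 at fixed $(G,j)$, with $\xi=t_j$, bounds the mean of the bracket in (B6) in the same way. Thus
$$\mathbb E\big[\mathbb I[\text{admissible}]\,\pi_j\big]\le CN^{-1/4}.$$

Call $G$ *typical* if it has at least $cN$ edges and at least a fraction $c$ of its directed edges is usable. If $G$ is typical and $j$ is regular, the choice is admissible with conditional probability at least $c^\Delta/2$ for large $N$. Consequently
$$\frac1N\sum_j\mathbb E\pi_j\le CN^{-1/4}+\mathbb P(j\text{ not regular})+\mathbb P(G\text{ not typical}).$$

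For bounded degrees, take $\Delta$ to be the degree bound. The second term is $O(1/N)$. The number of usable edges has mean of order $N$ and changes by $O(1)$ under a switch, so the third term is exponentially small for small $c$.

For Erdős-Rényi graphs, local convergence in probability to the Poisson tree shows that the third term vanishes for small $c$. It also shows that the second vanishes when $N\to\infty$ and then $\Delta\to\infty$.

Averaging over $i$ and summing over $s,t$ proves Theorem 2. ∎

## Appendix C: Proof of Theorem 3

Write $B(A)=B(A,T)$. A seed set $X$ produces the infected set $B(X)$. We take $T$ large and then let $N\to\infty$. The symbols $o(1)$ and $O(\cdot)$ refer to $T\to\infty$, and $o(N)$ to $N\to\infty$.

Put $p=(1-\gamma)^D$. The hypothesis gives $pD=O(\log D)$, $p\ge1/D$ and $\gamma=(1+o(1))\log D/D$. Set
$$\kappa=\min\Big(\frac a{30},\frac1{100}\Big),\qquad L=\Big\lceil\frac{24}\kappa\Big\rceil,\qquad\varepsilon=D^{-\kappa},\qquad k=\lfloor ND^{-1-2\kappa}\rfloor .$$
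Let $\ell_0$ be the least integer with $(d-1)^{\ell_0}\ge D^{2\kappa}$, and let $r=2\ell_0<T$. A ball of radius $r$ has $O(D^{4\kappa})$ vertices. A set is *separated* if its pairwise distances exceed $r$.

### 1. Expansion

**Lemma 5.** *With high probability, every separated set $W$ with $|W|\le Lk$ satisfies $|B(W)|\ge D|W|-\varepsilon kD$.*

*Proof.* Fix any $W$ with $|W|\le Lk$. Explore the configuration model breadth-first from $W$ to depth $T$. Each pairing is a *collision*, meaning that it hits a discovered vertex, with conditional probability at most $\nu=2LD^{-2\kappa}$.

Compared with $|W|$ disjoint trees, a collision from depth $\ell$ removes the descendants of two half-edges, which number at most $2(d-1)^{T-\ell}$.

Let $\Xi$ be the sum of $(d-1)^{\ell_0-\ell}$ over collisions from depths $\ell\ge\ell_0$. These collisions remove at most $2D^{1-2\kappa}\,\Xi$ vertices. There are at most $Lkd(d-1)^\ell$ pairings from depth $\ell$, and $e^w\le1+2w$ on $[0,1]$. Therefore
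$$\mathbb Ee^{\Xi}\le\exp\big(2\nu\,TLkd(d-1)^{\ell_0}\big)=e^{O(Tk)}.$$
There are $e^{O(Tk)}$ sets $W$. By Markov's inequality, with high probability all of them have $\Xi\le kD^\kappa/4$. These collisions then remove at most $\varepsilon kD/2$ vertices.

If $W$ is separated, a collision from depth $\ell<\ell_0$ joins two descendants of the same root. It thus lies on a cycle of length at most $r$. With high probability the whole graph has $o(N)$ such edges, so these collisions remove $o(N)$ vertices. ∎

Fix a graph that satisfies Lemma 5 and in which all but $o(N)$ balls of radius $3T$ are trees.

### 2. Most seeds are rigid

A vertex $u$ is *private* to the seed $v$ if $B(u)\cap X=\{v\}$. A seed $v$ is *rigid* if:

- (R1) no $v'\ne v$ within distance $r$ of $v$ has $B(v')\subseteq B(X)$;
- (R2) $v$ has at least $L$ private vertices, and no private vertex of $v$ is within distance $r$ of another private vertex, of any seed.

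**Lemma 6.** *With probability $1-e^{-\Omega(N)}$, at most $\varepsilon k$ seeds are not rigid.*

*Proof.* On the tree, if $u$ and $u'$ are at distance $\ell\ge1$, then
$$\frac{|B(u)\cap B(u')|}{D}\le\min\Big(\frac23,\ (d-1)^{-\lfloor\ell/2\rfloor}\Big).\tag{C1}$$
The first bound holds because the intersection is largest for neighbours, where it is at most $2D/d$. The second holds because it lies within distance $T-\lfloor\ell/2\rfloor$ of a middle vertex.

Let $B(v,3T)$ be a tree, and let $\Lambda\subseteq B(v,2T)$ satisfy $D/3\le|\Lambda|\le D$. For $u\in\Lambda$, let $J_u$ indicate that $B(u)\setminus\{v\}$ has no seed. Its mean $p_u$ lies in $[p,p/(1-\gamma)]$.

The $J_u$ are decreasing functions of independent variables. For such indicators, the total variation distance from $\sum_uJ_u$ to the Poisson law of the same mean is at most $\sum_{u\ne u'}\mathrm{Cov}(J_u,J_{u'})+\sum_up_u^2$ [18]. Here
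$$\mathrm{Cov}(J_u,J_{u'})\le p_up_{u'}\big(p^{-|B(u)\cap B(u')|/D}-1\big).$$
By (C1), pairs with $(d-1)^\ell\le D^{1/5}$ contribute $O(D^{6/5}p^{4/3})=D^{-2/15+o(1)}$. The other pairs contribute at most $D^{-1/10+o(1)}$. The mean is at least $(a/3)\log D$. Hence
$$\mathbb P\Big(\sum_{u\in\Lambda}J_u<L\Big)\le D^{-10\kappa+o(1)},$$
and this event is independent of whether $v$ is a seed.

Apply this to $\Lambda=B(v')\setminus B(v)$ for each $v'$ in (R1), and to $\Lambda=B(v)$. The expected number of seeds that violate (R1) or have fewer than $L$ private vertices is at most $ND^{-1-6\kappa+o(1)}$.

If two vertices are both private, the union of their balls contains at most two seeds. Away from short cycles, this union has at least $4D/3$ vertices by (C1). So the expected number of such pairs within distance $r$ is at most $ND^{4\kappa-4/3+o(1)}$. Each pair affects at most two seeds.

Both expectations are much smaller than $\varepsilon k\sim ND^{-1-3\kappa}$. Changing one seed affects rigidity only within distance $3T$, so the bounded differences inequality concludes. ∎

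### 3. A gap in the distances

Call a triple of vertex sets $(A,A',W)$ *bad* for $X$ if:

- $|A|=k$, $|A'|\le20k$ and $|B(A)\cap B(A')|\le2\varepsilon kD$;
- $W$ is a separated subset of $B(A)\cap B(A')$ with $|W|=Lk$;
- $X\cap B(W)\subseteq A$.

Only the last condition involves $X$. There are at most $D^{22k}$ choices of $(A,A')$, and then at most $(2e\varepsilon D/L)^{Lk}\le(\varepsilon D)^{Lk}$ choices of $W$. By Lemma 5, the last condition has probability at most $(1-\gamma)^{LkD-\varepsilon kD-k}\le p^{(L-1)k}$. A bad triple therefore exists with probability at most
$$\big(D^{23}(\varepsilon Dp)^L\big)^k\le\big(D^{-1+o(1)}\big)^k\le e^{-k}.$$

Call $X$ *good* if it has no bad triple, has at most $\varepsilon k$ non-rigid seeds, and satisfies $|X|\ge(1-\varepsilon)\gamma N$. This has prior probability $1-e^{-\Omega(N)}$.

**Lemma 7.** *If $X$ and $X'$ are good and $B(X)=B(X')$, then $|X\triangle X'|\notin[4k,20k]$.*

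*Proof.* Suppose otherwise. By symmetry, assume that $|X\setminus X'|\ge2k$. Let $A$ consist of $k$ rigid seeds of $X$ outside $X'$, and let $A'=X'\setminus X$. Let $A_0'$ be the set of elements of $A'$ that are rigid in $X'$.

Every vertex of $X\cup X'$ has its ball inside the infected set. So (R1) implies that $A\cup A_0'$ is separated. Lemma 5 gives $|B(A)\cap B(A'_0)|\le\varepsilon kD$, and hence $|B(A)\cap B(A')|\le2\varepsilon kD$.

Let $W$ contain $L$ private vertices of each seed in $A$. By (R2) it is separated, and clearly $X\cap B(W)\subseteq A$. Each $w\in W$ is infected under $X'$, while the only seed of $X$ in $B(w)$ is absent from $X'$. So $w\in B(A')$. The triple $(A,A',W)$ is bad for $X$, a contradiction. ∎

### 4. The clusters

Consider the good sets that produce the observed infected set. By Lemma 7 and the triangle inequality, $|X\triangle X'|<4k$ is an equivalence relation on them. Its classes are the clusters. Property 3 holds with $\delta=4D^{-1-2\kappa}$.

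The expected posterior mass of the sets that are not good equals their prior mass, which is $e^{-\Omega(N)}$. Markov's inequality gives property 1.

For property 2, put $H=N(\log D)^2/D$. A good set has prior probability at most $\gamma^{|X|}\le e^{-(1-o(1))H}$. A cluster has at most $(eN/4k)^{4k}=e^{o(1)H}$ elements.

With high probability, at most $(1+\varepsilon)pN$ individuals are susceptible. There are at most $e^{(a'+o(1))H}$ such observations. Those of probability below $e^{-(1+a')H/2}$ thus have exponentially small total probability, so with high probability $P(\mathcal O)\ge e^{-(1+a')H/2}$. By Bayes' rule, every cluster then has posterior mass at most
$$\exp\Big(-\Big(\frac{1-a'}2-o(1)\Big)H\Big)\le e^{-cN}.$$
This proves Theorem 3. ∎
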